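# BALANCE, THEN CERTIFY: OPTIMAL AUDITS UNDER CROSSED CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluation data are often crossed, with every prompt run under every seed or every case read by every rater. We ask how accurately a common rate can be established at error level $\alpha$ when the outcomes are functions of independent latent sources attached to the levels of the factors. Write $q=\log(1/\alpha)$. With $d$ factors the sample mean can miss by order $q^{d/2}$ standard errors, even when every correlation is zero. We show that reweighting the levels does better, and determine by how much.

For two factors, take $N$ outcomes in $[0,1]$ with nonnegative covariances and $M\ge400q$ levels in the smaller factor. The value of a reweighting game misses by $O(\sqrt q)$ standard errors plus $O(q^{3/2}/\sqrt{NM})$. It uses no knowledge of the dependence, and the bound is minimax optimal up to a constant.

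For exchangeable arrays with $d$ factors, under a fourth-moment condition and with all factors large relative to the level, the optimal worst case error is of order $q^{\lceil d/2\rceil/2}$ standard errors. In this regime sub-Gaussian accuracy is therefore possible with two factors and impossible with three. If a binary exchangeable array has design effect exactly one, then for every $d$ the optimal accuracy is asymptotically that of independent sampling, including the constant.

## 1 INTRODUCTION

An audit of a deployed system must decide whether held-out outcomes support a promised operating rate. When the outcomes are dependent, the usual remedy is to divide the sample size by a design effect and proceed as under independence (Kish, 1965). *Certify or Abstain* (Anonymous, 2027) shows how this can fail. Under pairwise independence alone, the required sample size grows as $1/\alpha$ instead of $\log(1/\alpha)$. Even with independent clusters, laws with zero correlation overturn certificates based on the total count. This leaves a basic question. Given the sampling design and the design effect, what can the best procedure establish?

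With one clustering factor the answer is known up to constants. A median of means is accurate to $O(\sqrt q)$ standard errors once there are order $q$ independent and identically distributed clusters (Devroye et al., 2016). Crossed factors are different. Give each level of each of $d\ge2$ factors a fair sign, and let a cell record one when the product of its signs is positive. These outcomes are three-wise but not four-wise independent, so their design effect is one. Yet the standardised sample mean converges to a product of $d$ independent normal variables, whose upper $\alpha$-quantile grows like $q^{d/2}$. The same power appears in concentration inequalities for degenerate U-statistics and in their median-of-means counterparts (Arcones & Giné, 1993; Joly & Lugosi, 2016).

We show that this power is a property of those estimators and not of the problem. A large error of the mean in this example requires unbalanced samples of levels, and the imbalance is visible in the array. Small changes to the weights of the levels can remove it. Our contributions are as follows.

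- For two factors and bounded outcomes with a common mean, we give an estimator with a finite-sample sub-Gaussian bound plus one remainder term. We prove a matching lower bound over all estimators (Section 3).
- For large exchangeable arrays with $d$ factors and controlled fourth moments, we prove that the optimal power of $q$ is $\lceil d/2\rceil/2$ (Section 4.1).
- For binary exchangeable arrays with design effect one, we prove that any fixed number of growing factors costs nothing asymptotically (Section 4.2).

## 2 CERTIFICATION UNDER CROSSED CLUSTERING

### 2.1 THE CONTRACT

Throughout, $\alpha\le e^{-2}$ and $q=\log(1/\alpha)$. All outcomes under a given law have the same mean $p$. The letters $c,C$ denote positive universal constants, and $c_d,C_d$ may depend on $d$.

**Definition 1 (Radius).** *The radius $\delta^\star$ of a class of laws is the infimum of those $\delta$ for which some estimator, possibly randomised, has $\mathbb P(|\hat p-p|>\delta)\le\alpha$ under every law in the class.*

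An estimator with radius $\delta$ gives an audit for a tolerance region $(L,U)$. It returns CERTIFY when $L+\delta<\hat p<U-\delta$ and ABSTAIN otherwise. This audit is valid at level $\alpha$. It has retention at least $1-\alpha$ under every law in the class whose rate lies in $(L+2\delta,U-2\delta)$.

### 2.2 CROSSED DESIGNS

Factor $j\in[d]$ has $G_j$ levels, and one outcome $Y_i$ is observed in each cell $i=(i_1,\dots,i_d)$. Write $N_A=\prod_{j\in A}G_j$, $N=N_{[d]}$ and $M=\min_jG_j$.

**Definition 2 (Arrays).** *A* two-factor array *is $Y_{gh}=F_{gh}(a_g,b_h,e_{gh})$ for $g\le G$ and $h\le H$, where all the sources $a_g,b_h,e_{gh}$ are independent. An* exchangeable array *is $Y_i=F\big((\xi_{A,i_A})_{\emptyset\ne A\subseteq[d]}\big)$, where the sources are independent and their laws depend only on $A$.*

The second model is the standard one for multiway clustering (Aldous, 1981; Menzel, 2021). The first allows a different function in every cell, so it also contains independent clusters of equal size with arbitrary dependence inside them. Put
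$$V=\frac1{N^2}\sum_{i,i'}\big|\mathrm{Cov}(Y_i,Y_{i'})\big|.$$
When the covariances are nonnegative, $V$ is the variance of the sample mean. For binary outcomes we call $NV/\{p(1-p)\}$ the design effect.

In an exchangeable array, let $E_j$ average over the sources whose set $A$ contains $j$. These operators are commuting projections. They give the Hoeffding decomposition
$$Y_i-p=\sum_{A\ne\emptyset}Z_{A,i_A},\qquad Z_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j\,Y.$$
The component $Z_A$ involves only the factors in $A$. It is *canonical*, meaning that $E_jZ_A=0$ for each $j\in A$. Terms with different $(A,i_A)$ are orthogonal. Hence all covariances are nonnegative and
$$V=\sum_{A\ne\emptyset}\mathbb EZ_A^2/N_A.\tag{1}$$

### 2.3 BALANCING

A sum of $G$ independent vectors of norm at most one typically has norm $O(\sqrt G)$, but at level $\alpha$ it can reach order $\sqrt{qG}$. The next lemma shows that moving the weights by $O(\sqrt q)$ in Euclidean norm reduces this to $O(\sqrt G+q)$. We write $\mathbf 1$ for the vector of ones.

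**Lemma 1 (Balancing).** *Let $X_1,\dots,X_G$ be independent mean-zero vectors in a separable Hilbert space, with $\|X_g\|\le b$. Fix $t,\beta,R>0$ with $\lambda=\beta Rb\le1/2$, and put*
$$Q=4t/\beta+(1+\lambda)^2\sum_g\|X_g\|^2.$$
*There are weights $u_g\in[1-\lambda,1+\lambda]$, depending on the vectors, such that outside an event of probability at most $e^{-t}$,*
$$Q\le R^2\quad\Longrightarrow\quad\Big\|\sum_gu_gX_g\Big\|^2+\beta^{-1}\|u-\mathbf 1\|^2\le Q.$$

In our applications $X_g$ is the function of the other sources that level $g$ induces. The weights of Lemma 1 therefore depend on latent variables. The estimators below need only their existence.

## 3 SAMPLE COMPLEXITY WITH TWO FACTORS

Let $t=\log(22/\alpha)$ and $k=\lceil8t\rceil$. Call a weight vector *admissible* if its entries lie in $[0,2]$ and its squared distance from $\mathbf 1$ is at most $k$.

The row player chooses admissible row weights $u$ and a set $J$ of at most $k$ columns to delete. The column player chooses admissible column weights $v$ and a set $I$ of at most $k$ rows to delete. The estimator is the upper value of this game,
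$$\hat p=\min_{u,J}\ \max_{v,I}\ \frac{\sum_{g\notin I,\,h\notin J}u_gv_hY_{gh}}{\sum_{g\notin I,\,h\notin J}u_gv_h}.\tag{2}$$
It depends only on the data and on $\alpha$.

**Theorem 1 (Sub-Gaussian estimation).** *If $M\ge400q$, then for every two-factor array with outcomes in $[0,1]$ and common mean $p$, with probability at least $1-\alpha$,*
$$|\hat p-p|\le C\Big(\sqrt{qV}+\frac{q^{3/2}}{\sqrt{NM}}\Big).$$

The proof shows that either player alone can hold the payoff near $p$. The row player balances the rows. Given the row sources, the weighted column sums are then independent and small, so the opponent gains little by reweighting them (Appendix A).

**Theorem 2 (Optimal radius).** *Let $M\ge400q$ and $1\le D\le\max(G,H)$. The class of binary two-factor arrays with design effect at most $D$ has*
$$c\sqrt{\frac qN\Big(D+\frac{q^2}M\Big)}\ \le\ \delta^\star\ \le\ C\sqrt{\frac qN\Big(D+\frac{q^2}M\Big)}.$$
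*The same bounds hold for its exchangeable subclass.*

In this range, a design-effect correction describes the optimal accuracy up to a constant exactly when the smaller factor has at least order $q^2/D$ levels. Below that threshold, rare rows that are absent from the sample can hide a shift in the rate without creating any correlation (Appendix B).

**Corollary 1 (U-statistics).** *Let $f$ be a symmetric kernel with values in $[0,1]$. Let $U_n$ be its U-statistic of order two on $n\ge Cq$ independent and identically distributed observations. There is an estimator of $\mathbb EU_n$, using only values of the kernel, whose error is at most*
$$C\big(\sqrt{q\,\mathrm{Var}\,U_n}+(q/n)^{3/2}\big)$$
*with probability at least $1-\alpha$.*

To see this, apply Theorem 1 to the kernel values between two groups of $G=\lfloor n/2\rfloor$ observations. If $\sigma_1^2,\sigma_2^2$ are the variances of the Hoeffding components, then
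$$V=2\sigma_1^2/G+\sigma_2^2/G^2,\qquad\mathrm{Var}\,U_n=4\sigma_1^2/n+2\sigma_2^2/\{n(n-1)\},$$
so $V\le C\,\mathrm{Var}\,U_n$. For canonical kernels the error is $O(\sqrt q/n)$ whenever $q\le\sqrt n$. The error of $U_n$ itself can be of order $q/n$.

## 4 SAMPLE COMPLEXITY WITH MORE FACTORS

### 4.1 THE OPTIMAL POWER OF THE LEVEL

Call an exchangeable array *$K$-regular* if
$$\|Z_A\|_4\le K\sqrt{N_AV}\qquad\text{for every }A\ne\emptyset.$$
By (1), this holds whenever each component has kurtosis at most $K^4$. Outcomes need not be bounded.

Let $m=\lceil d/2\rceil$ and $r^2=8^d\log(2d/\alpha)$. Consider weights $u=(u^1,\dots,u^d)$ with $\sum_gu^j_g=G_j$ and $\|u^j-\mathbf 1\|\le r$, and put
$$\bar Y(u)=\frac1N\sum_iY_i\prod_ju^j_{i_j}.$$
For $B\subseteq[d]$, let $\partial_B\bar Y(u)[s]$ be the same expression with $u^j$ replaced by $s^j$ for each $j\in B$. Define the *roughness*
$$\Psi(u)=\max_{1\le|B|\le m}\ \max\big\{|\partial_B\bar Y(u)[s]|:\ s^j\perp\mathbf 1,\ \|s^j\|\le1\text{ for }j\in B\big\}.$$
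Let $\hat u$ be a measurable minimiser of $\Psi$ over these weights, and estimate $p$ by $\bar Y(\hat u)$.

**Theorem 3 (Scaling in the error level).** *Let $d\ge2$.*

*(a) For every $\alpha$ and $K$ there is an $M_0=M_0(d,\alpha,K)$ such that, if $M\ge M_0$, every $K$-regular exchangeable array satisfies*
$$\mathbb P\big(|\bar Y(\hat u)-p|>C_d\,q^{m/2}\sqrt V\big)\le\alpha.$$

*(b) If $M\ge q$, then for every estimator there is a $3$-regular binary exchangeable array with design effect at most $2$ for which*
$$\mathbb P\big(|\hat p-p|\ge c_d\,q^{m/2}\sqrt V\big)>\alpha.$$

The constant in (a) does not depend on $K$. At a design effect of at most two, the number of cells needed thus scales as $q^{\lceil d/2\rceil}$, compared with at least $q^d$ for the sample mean.

Both bounds come from two-point Hermite interpolation. Along the segment between two choices of weights, the weighted mean is a polynomial of degree at most $d$. Its increment is controlled by the first $\lceil d/2\rceil$ derivatives at the two ends, and by no fewer (Appendices B and C).

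### 4.2 A DESIGN EFFECT OF ONE

**Theorem 4 (Equivalence with independence).** *Fix $d\ge2$ and $z,\varepsilon>0$. For all sufficiently large $M$ there is an estimator such that, for either sign and every binary exchangeable array with design effect one,*
$$\mathbb P\big(\pm\sqrt N(\hat p-p)>z\big)\le\Phi\big(-z/\sqrt{p(1-p)}\big)+\varepsilon,$$
*where $\Phi$ is the standard normal distribution function. Consequently, for fixed $\alpha$, the radius of this class satisfies*
$$\sqrt N\,\delta^\star\to\tfrac12\Phi^{-1}(1-\alpha/2)\qquad\text{as }M\to\infty.$$

This is also the limit under full independence. In large exchangeable crossed designs, a design effect of one therefore does justify the usual normal margins, provided they are placed around a balanced mean. The estimator learns its weights from a bounded number of pilot levels and removes one factor at a time (Appendix D).

## 5 RELATED WORK

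**Audits and dependence corrections.** Anonymous (2027) solves the certification problem under $r$-wise independence. For one clustering factor with bounded average correlation, it gives sufficient conditions based on the total count. We take the question from that paper and optimise over all procedures for crossed designs. Hoeffding-type bounds for shared sources (Janson, 2004; Wang et al., 2014) give a radius of order $\sqrt{q/M}$ here, which does not improve when correlations are small.

**Multiway clustering.** Limit theory and resampling for the sample mean are developed by Owen (2007), Davezies et al. (2021) and Menzel (2021). Menzel shows that the limit can be non-Gaussian and cannot be estimated uniformly consistently. Guo et al. (2026) give finite-sample permutation tests under invariance assumptions. Hounyo et al. (2026) study the cost in length of uniformly exact intervals. Our question concerns the deviations of the best estimator.

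**Concentration and robust estimation.** The inequality of Giné et al. (2000) for canonical U-statistics of order two has four terms. For a bounded kernel they have orders $\sqrt q/n$, $q/n$, $(q/n)^{3/2}$ and $(q/n)^2$, and the second comes from the operator norm of the kernel. Theorems 1 and 2 show that for two-factor arrays a different estimator removes the second term, and that no estimator removes the third.

Sub-Gaussian estimation for independent samples is developed by Catoni (2012) and Devroye et al. (2016), and our deletion step follows the trimmed mean of Lugosi & Mendelson (2021). The closest estimator for U-statistics is that of Joly & Lugosi (2016). It attains order $(q/n)^{d/2}$ for canonical kernels of order $d$, assuming only finite variance. To our knowledge, the improved powers of $q$ and their optimality are new.

**Reweighting.** Optimising over weights near uniform is familiar from empirical likelihood (Owen, 2001). Chaudhuri et al. (2024) reweight U-statistics by local projections to obtain differential privacy. The recursion behind Lemma 1 is adapted from the self-balancing walk of Alweiss et al. (2021), with weights near one in place of signs.

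## 6 LIMITATIONS AND CONCLUSION

The estimators of Theorems 1 and 3 adapt to the variance, but a certificate needs a declared bound on $V$ to set its margin. All results assume a complete design, independent latent sources and a common mean. The radius controls both errors at level $\alpha$, so the lower bounds concern retention $1-\alpha$. They use rates near one half, and we do not determine the optimal remainder for rare rates.

Theorems 1 and 2 are non-asymptotic, but their constants are large and they do not cover $M<400q$. Theorems 3(a) and 4 give no explicit threshold on $M$. We do not claim that the estimators can be computed in polynomial time.

Within these limits, the cost of confidence under crossed clustering is now determined. The sample mean can pay one power of $\log(1/\alpha)$ in sample size for every factor, whereas an optimal procedure pays one for every two.

## A BALANCING AND THE TWO-FACTOR GAME

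### A.1 PROOF OF LEMMA 1

Set $W_0=0$. Let $x_g=\beta\langle W_{g-1},X_g\rangle$ if $\|W_i\|\le R$ for all $i<g$, and let $x_g=0$ otherwise. Put $u_g=1-x_g$ and $W_g=W_{g-1}+u_gX_g$.

Then $|x_g|\le\lambda$, and $x_g$ has mean zero given $X_1,\dots,X_{g-1}$. Hence $\prod_g(1+x_g/2)$ has mean one. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, Markov's inequality gives
$$2\sum_gx_g\le4t+\sum_gx_g^2$$
outside an event of probability at most $e^{-t}$.

Let $n$ be the first index with $\|W_n\|>R$, or $G$ if there is none. For $g\le n$,
$$\beta\|W_g\|^2-\beta\|W_{g-1}\|^2=2x_g-2x_g^2+\beta u_g^2\|X_g\|^2,$$
and $x_g=0$ for $g>n$. Summing gives $\|W_n\|^2+\beta^{-1}\sum_gx_g^2\le Q$. If $Q\le R^2$, then $\|W_n\|\le R$, so $n=G$. □

### A.2 TRIMMING

A sum of independent $[0,1]$-valued variables with total mean $\mu$ has exponential moment at most $e^{(e-1)\mu}$. Therefore
$$\mathbb P(\text{sum}>2\mu+t)\le e^{-t}.\tag{3}$$

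**Lemma 2.** *Let $y_1,\dots,y_n$ be independent with $\sum\mathbb Ey_i^2\le\sigma^2$. Set $\tilde y_i=y_i$ if $|y_i|\le\sigma/\sqrt t$, and $\tilde y_i=0$ otherwise. With probability at least $1-4e^{-t}$, at most $3t$ entries are changed, $\|\tilde y\|^2\le3\sigma^2$, and $|\sum\tilde y_i-\sum\mathbb Ey_i|\le3\sqrt t\,\sigma$.*

*Proof.* Apply (3) to the indicators of a change and to $t\tilde y_i^2/\sigma^2$. In both cases the total mean is at most $t$.

For $w_i=\pm\sqrt t\,\tilde y_i/\sigma\in[-1,1]$ we have $\mathbb Ee^{w_i}\le\exp(\mathbb Ew_i+\mathbb Ew_i^2)$. So $|\sum(\tilde y_i-\mathbb E\tilde y_i)|\le2\sqrt t\,\sigma$ except with probability $2e^{-t}$. Finally, $\sum|\mathbb Ey_i-\mathbb E\tilde y_i|\le\sqrt t\,\sigma$. □

### A.3 PROOF OF THEOREM 1

Put $Z_{gh}=Y_{gh}-p$, $S=N\sqrt V$ and $\sigma=S+t\sqrt H$. We show that, with probability at least $1-11e^{-t}=1-\alpha/2$, the row player has a strategy $(u,J)$ with
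$$\Big|\sum_{g\notin I,\,h\notin J}u_gv_hZ_{gh}\Big|\le C\sqrt t\,\sigma\qquad\text{for every strategy }(v,I).\tag{4}$$
Absorb $(e_{gh})_g$ into $b_h$, so that $Z_{gh}=z_{gh}(a_g,b_h)$. Write $a=(a_g)_g$.

*Step 1. Balance the rows.* Let $\zeta_g=(z_{gh}(a_g,\cdot))_h$, an element of $\bigoplus_hL^2(b_h)$, and let $X_g=\zeta_g-\mathbb E\zeta_g$. The $X_g$ are independent, $\|X_g\|\le\sqrt H$, and $\sum_g\mathbb E\|X_g\|^2\le S^2$.

For $g\ne g'$ we have $\langle\mathbb E\zeta_g,\mathbb E\zeta_{g'}\rangle=\sum_h\mathrm{Cov}(Y_{gh},Y_{g'h})$. Also $\|\mathbb E\zeta_g\|^2\le\sum_h\mathrm{Var}\,Y_{gh}$. Hence
$$\Big\|\sum_gu_g\mathbb E\zeta_g\Big\|\le2S\qquad\text{for all }u\in[0,2]^G.\tag{5}$$

By (3), except with probability $e^{-t}$, we have $\sum\|X_g\|^2\le2S^2+tH\le2\sigma^2$. In that case $\sum\|\zeta_g\|^2\le6\sigma^2$.

Apply Lemma 1 with $b=\sqrt H$, $R=16\sigma$ and $\beta=t/(32\sigma^2)$. Then $\lambda\le1/2$ and $Q\le133\sigma^2\le R^2$. Except with a further probability $e^{-t}$, we obtain weights in $[1/2,3/2]$ with
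$$\|u-\mathbf 1\|^2\le5t,\qquad\Big\|\sum u_gX_g\Big\|\le12\sigma.$$

*Step 2. Remove large row effects.* The variables $r_g=\mathbb E[\sum_hZ_{gh}\mid a_g]$ are independent with mean zero. For $h\ne h'$,
$$\mathbb E\big[\mathbb E(Z_{gh}\mid a_g)\,\mathbb E(Z_{gh'}\mid a_g)\big]=\mathrm{Cov}(Y_{gh},Y_{gh'}),$$
and the diagonal terms are at most the variances. So $\sum\mathbb Er_g^2\le S^2\le\sigma^2$.

Apply Lemma 2, and reset $u_g=0$ on the at most $3t$ rows with $|r_g|>\sigma/\sqrt t$. Now $\|u-\mathbf 1\|^2\le8t$, so $u$ is admissible. The reset changes $\sum u_gX_g$ by at most $4.5t\sqrt H$. With (5) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_gu_g\zeta_g\Big\|\le19\sigma,\qquad\Big|\sum_gu_gr_g\Big|\le3\sqrt t\,\sigma+\sqrt{8t}\,\sqrt3\,\sigma\le8\sqrt t\,\sigma.$$

*Step 3. Control the columns.* The weights $u$ depend only on $a$. Given $a$, the sums $y_h=\sum_gu_gZ_{gh}$ are independent, with
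$$\sum_h\mathbb E[y_h^2\mid a]=\Big\|\sum_gu_g\zeta_g\Big\|^2,\qquad\sum_h\mathbb E[y_h\mid a]=\sum_gu_gr_g.$$
Apply Lemma 2 conditionally, with $19\sigma$ in place of $\sigma$. Let $J$ be the set of changed entries. For every admissible $v$,
$$\Big|\sum_{h\notin J}v_hy_h\Big|\le\Big|\sum_h\tilde y_h\Big|+\sqrt k\,\|\tilde y\|\le C\sqrt t\,\sigma.\tag{6}$$

*Step 4. Control the opponent's deletions.* Let $f_g=\sum_hZ_{gh}-r_g$ and $\Gamma=\max_{|I|\le k}\sum_{g\in I}|f_g|$. Since $\mathbb E[f_g^2\mid a]\le\|\zeta_g\|^2$, we have $\mathbb E[\Gamma\mid a]\le\sqrt{6k}\,\sigma$.

Changing one $b_h$ changes $\Gamma$ by at most $k$. The bounded differences inequality gives, except with probability $e^{-t}$,
$$\Gamma\le\sqrt{6k}\,\sigma+k\sqrt{tH/2}\le C\sqrt t\,\sigma.$$

After its entries in $J$ are set to zero, an admissible $v$ is within $\sqrt{2k}$ of $\mathbf 1$. Thus
$$\Big|\sum_{h\notin J}v_hZ_{gh}\Big|\le|r_g|+|f_g|+\sqrt{2kH}.$$
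Recall that $u_g=0$ whenever $|r_g|>\sigma/\sqrt t$. For every $|I|\le k$ it follows that
$$\sum_{g\in I}u_g\Big|\sum_{h\notin J}v_hZ_{gh}\Big|\le2\big(k\sigma/\sqrt t+\Gamma+k\sqrt{2kH}\big)\le C\sqrt t\,\sigma.$$
Together with (6), this proves (4). The failure probabilities of the four steps sum to $(2+4+4+1)e^{-t}$.

*Conclusion.* The condition $M\ge400q$ implies $M\ge16k$. Hence $\sum_{g\notin I}u_g\ge G-\sqrt{kG}-2k\ge G/2$, and similarly for the columns. The denominator in (2) is therefore at least $N/4$.

Since $t\le Cq$ and $\sqrt{\max(G,H)}/N=1/\sqrt{NM}$, the strategy in (4) keeps the payoff within the claimed distance of $p$. This bounds $\hat p$ from above. By symmetry, with probability at least $1-\alpha/2$ the column player also has such a strategy. It is available against every $(u,J)$, so it bounds $\hat p$ from below. □

## B LOWER BOUNDS

Suppose two laws have rates differing by $\Delta$ and overlap $\int\min(dP,dP')>2\alpha$. Then every estimator errs by at least $\Delta/2$, with probability above $\alpha$, under one of them.

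We use the bound $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). A sign with mean $\tau$ has divergence at most $\tau^2$ from a fair sign, and a common randomised map cannot reduce overlap. An overlap of $\frac12e^{-q/4}$ suffices because $q\ge2$. In each construction the outcomes are independent Bernoulli variables given the sources of the levels.

### B.1 PROOF OF THEOREM 2

The upper bound follows from Theorem 1 and $V\le D/(4N)$. For the lower bound assume $G\le H$. We give three pairs of exchangeable laws.

*Independent cells.* Compare the rates $1/2$ and $(1+\tau)/2$, with $\tau^2=q/(4N)$. This gives $\delta^\star\ge c\sqrt{q/N}$.

*Row effects.* Let $\kappa=(D-1)/(H-1)$. Let the success probability be $\frac12+\frac14\sqrt\kappa\,a_g$, where the signs $a_g$ have mean $0$ or $\tau=\sqrt{q/(4G)}$. The correlation within a row is at most $\kappa$, so both laws belong to the class. Their rates differ by $\sqrt\kappa\,\tau/4\ge c\sqrt{(D-1)q/N}$.

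*Rare rows.* Let each row be special with probability $s=q/(16G)$. Let the column signs $b_h$ have mean $\mu\in\{0,\tau\}$, where $\tau^2=q/(8H)$. The success probability is $\frac12+\frac14f$, with
$$f=-sb_h\ \text{ in an ordinary row},\qquad f=(1-s)b_h-\mu\ \text{ in a special row}.$$
Averaging $f$ over the column sign gives $-s\mu$ for either type of row. Averaging over the row type gives $-s\mu$ for either sign. Both laws therefore have design effect one, and their rates differ by $s\tau/4=c\,q^{3/2}/\sqrt{NM}$.

Under either law, no row is special with probability $(1-s)^G\ge e^{-q/8}$. On that event the laws differ only in the column signs, whose divergence is at most $q/8$. The overlap is at least $\frac12e^{-q/4}$.

The largest of the three bounds gives the theorem. □

### B.2 PROOF OF THEOREM 3(b)

Let $n=2m-1\le d$, and let $\varphi(x)$ be proportional to $\int_0^x\{y(1-y)\}^{m-1}dy$, with $\varphi(1)=1$. This polynomial has degree $n$. Its derivatives of orders $1,\dots,m-1$ vanish at $0$ and at $1$.

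Let $\Omega$ be the symmetric multi-affine polynomial in $n$ variables with $\Omega(x,\dots,x)=\varphi(x)$. For $\mu\in\{0,1\}$,
$$\Omega(x_1,\dots,x_n)=\mu+\sum_{A\subseteq[n],\,|A|\ge m}\frac{(n-|A|)!}{n!}\,\varphi^{(|A|)}(\mu)\prod_{j\in A}(x_j-\mu).\tag{7}$$

Put $\ell^2=q/(4d)$. Under law $\mu$, give each level of factor $j\le n$ an independent sign with mean $\mu\ell/\sqrt{G_j}$. Let $x_j$ be that sign multiplied by $\sqrt{G_j}/\ell$, so that $\mathbb Ex_j=\mu$. Under both laws the success probability is
$$\tfrac12+\Delta\,\Omega(x),\qquad\Delta=\gamma\ell^m/\sqrt N,$$
where $\gamma>0$ is a small constant depending on $d$. The rates are $\frac12$ and $\frac12+\Delta$. The divergence between the laws of the signs is at most $n\ell^2\le q/4$.

It remains to check that both laws are admissible. We have $|x_j-\mu|\le2\sqrt{G_j}/\ell$ and $\ell^2\ge1/(2d)$. After multiplication by $\Delta$, the term indexed by $A$ in (7) is therefore at most $C_d\gamma\sqrt{N_A/N}$ in absolute value. For small $\gamma$, the expansion at $\mu=0$ shows that all success probabilities lie in $[\frac14,\frac34]$.

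For $A\ne[d]$, these terms are the Hoeffding components under law $\mu$. By (1), for small $\gamma$,
$$\frac3{16N}\le\frac{p(1-p)}N\le V\le\frac{p(1-p)+C_d\gamma^2}N\le\frac{2p(1-p)}N.$$
Decreasing $\gamma$ if necessary, we get $|Z_A|\le\sqrt{N_AV}$ for $A\ne[d]$, and $|Z_{[d]}|\le1\le3\sqrt{NV}$. Both laws are thus $3$-regular with design effect at most $2$. Finally, $\Delta/2\ge c_dq^{m/2}\sqrt V$ under each of them. □

## C BALANCING SEVERAL FACTORS

### C.1 REMOVING ONE FACTOR

Let $a_1,\dots,a_G$ be identically distributed, and likewise $\eta_1,\dots,\eta_G$. Assume that all of these and a further variable $\omega$ are independent. Let $T_g=T(a_g,\eta_g,\omega)$ take values in a separable Hilbert space, and put
$$T[u]=G^{-1/2}\sum_gu_gT_g,\qquad\Pi^2=G^{-1}\sum_g\|T_g\|^2.$$
In an exchangeable array, fix the levels of factors $2,\dots,d$. Then $a_g$ is the source of level $g$ of factor $1$, $\eta_g$ collects the other sources involving that level, and $\omega$ collects the sources not involving factor $1$.

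**Lemma 3.** *Suppose $\mathbb E[T_g\mid\omega]=0$, $\mathbb E\|T_g\|^2=s^2$ and $\mathbb E\|T_g\|^4\le K^4$. Given $K,t,\Lambda,\varepsilon>0$, there are $G_0$ and $K'$ such that, for $G\ge G_0$, the following hold with probability at least $1-e^{-t}-\varepsilon$ over $a$.*

*(i) Some $u=u(a)$ with $\sum u_g=G$ satisfies*
$$\|u-\mathbf 1\|^2\le4t+\Lambda s^2+\varepsilon,\qquad\mathbb E\big[\|T[u]\|^2\mid a\big]\le s^2+4t/\Lambda+\varepsilon.$$

*(ii) $\mathbb E[\Pi^2\mid a]\le s^2+\varepsilon$ and $\mathbb E\big[\|T[\mathbf 1]\|^4+\Pi^4\mid a\big]\le K'$.*

Since $\|T[u]\|\le\|T[\mathbf 1]\|+\|u-\mathbf 1\|\,\Pi$, part (ii) bounds the conditional fourth moment of $T[u]$ on any fixed ball of weights.

*Proof.* All error terms below are uniform given $K,t,\Lambda$. Regard $X_g=\mathbb E[T_g\mid a_g,\omega]$ as a vector in $L^2(\omega)$ determined by $a_g$. These vectors are independent with mean zero. Let $\nu_g=\mathbb E[\|T_g-X_g\|^2\mid a_g]$. Given $(a,\omega)$, the differences $T_g-X_g$ are independent with mean zero. Hence, for any $u=u(a)$,
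$$\mathbb E\big[\|T[u]\|^2\mid a\big]=G^{-1}\Big\|\sum_gu_gX_g\Big\|^2+G^{-1}\sum_gu_g^2\nu_g.\tag{8}$$

The variable $\|X_g\|^2+\nu_g=\mathbb E[\|T_g\|^2\mid a_g]$ has mean $s^2$ and second moment at most $K^4$. By Chebyshev's inequality, the averages of $\|X_g\|^2$ and of $\nu_g$ are within $o_P(1)$ of their means. This gives the first part of (ii).

Expanding conditionally on $\omega$ gives $\mathbb E\|T[\mathbf 1]\|^4\le3K^4$, and Jensen's inequality gives $\mathbb E\Pi^4\le K^4$. Markov's inequality completes (ii).

For (i), replace $X_g$ by zero if its norm exceeds $G^{1/3}$, and recentre. Some vector is replaced with probability at most $K^4G^{-1/3}$, and the recentring has norm at most $K^4/G$. Apply Lemma 1 with
$$b=2G^{1/3},\qquad\beta=\Lambda/G,\qquad R^2=G(4t/\Lambda+K^2+1).$$
Then $\lambda\to0$ and $Q/G=4t/\Lambda+\mathbb E\|X_1\|^2+o_P(1)$. In particular, $Q\le R^2$ with probability tending to one.

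Outside probability $e^{-t}+o(1)$, we obtain weights with $\max_g|u_g-1|=o(1)$ and
$$G^{-1}\Big\|\sum u_gX_g\Big\|^2\le4t/\Lambda+\mathbb E\|X_1\|^2+o_P(1),\qquad\|u-\mathbf 1\|^2\le4t+\Lambda s^2+o_P(1).$$
Subtract a constant from the weights to make their sum $G$. This constant is $O(G^{-1/2})$. The subtraction does not increase $\|u-\mathbf 1\|$, and it changes $\sum u_gX_g$ by $O_P(1)$. Now (8) gives (i). □

### C.2 EXISTENCE OF BALANCED WEIGHTS

For each $A\subseteq[d]$, let $T_A$ be a Hilbert-valued canonical exchangeable array on the factors in $A$. All these arrays use the same sources, and $T_\emptyset$ is constant.

For $B\subseteq A$, let $T_A\times u_{A\setminus B}$ be the array on $B$ obtained by summing $T_A$ against the weights of the factors in $A\setminus B$. Its squared norm is the sum of the squared norms of its entries. Put
$$\Xi(u)=\sum_A\sum_{B\subseteq A}N_A^{-1}\|T_A\times u_{A\setminus B}\|^2.$$

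**Lemma 4.** *Let $s,t\ge1$ and $\varepsilon>0$. Suppose $\sum_A\mathbb E\|T_A\|^2\le s^2$ and $\mathbb E\|T_A\|^4\le K^4$ for all $A$. If $M$ is large enough in terms of $d,s,t,K,\varepsilon$, then with probability at least $1-de^{-t}-\varepsilon$ there are weights with*
$$\sum_gu^j_g=G_j,\qquad\|u^j-\mathbf 1\|^2\le8^ds^2t,\qquad\Xi(u)\le8^ds^2.$$

*Proof.* We use induction on $d$, the case $d=0$ being immediate. Assume $\varepsilon\le1$.

Apply Lemma 3 to $\bigoplus_{A\ni1}T_A$, with $\Lambda=t$ and tolerance $\varepsilon/2$. It gives weights $u^1$, depending only on $a$, with $\|u^1-\mathbf 1\|^2\le6s^2t$. For $A\subseteq\{2,\dots,d\}$ define
$$T'_A=T_A\ \oplus\ G_1^{-1/2}\sum_gu^1_g\,T_{A\cup\{1\}}(g,\cdot)\ \oplus\ \big(G_1^{-1/2}\,T_{A\cup\{1\}}(g,\cdot)\big)_g.$$

Given $a$, these are exchangeable arrays on the remaining factors. The new source for a set $B$ consists of the old source for $B$ and the $G_1$ sources for $B\cup\{1\}$. The arrays are canonical, since $E_j$ for $j\ge2$ leaves $a$ fixed.

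By Lemma 3, their conditional second moments sum to at most $2s^2+6\le8s^2$. Their conditional fourth moments are bounded in terms of $d,s,t,K,\varepsilon$.

The three summands of $T'_A$ correspond to the terms of $\Xi$ in which factor $1$ is absent, summed out or retained. So $\Xi(u^1,\dots,u^d)$ equals the corresponding quantity for $T'$ at $(u^2,\dots,u^d)$. Apply the induction hypothesis conditionally, with $8s^2$ and $\varepsilon/2$. □

### C.3 PROOF OF THEOREM 3(a)

The case $V=0$ is trivial. Otherwise put $T_\emptyset=0$ and $T_A=Z_A/\sqrt{N_AV}$. By (1) and regularity, Lemma 4 applies with $s=1$, $t=\log(2d/\alpha)$ and $\varepsilon=\alpha/2$. With probability at least $1-\alpha$, there are feasible weights $u^\star$ with $\Xi(u^\star)\le8^d$.

Let $s^j\perp\mathbf 1$ and $\|s^j\|\le1$ for $j\in B$. The component $Z_A$ contributes nothing to $\partial_B\bar Y(u^\star)[s]$ unless $B\subseteq A$. When $B\subseteq A$, its contribution is at most $\sqrt{V/N_A}\,\|T_A\times u^\star_{A\setminus B}\|$ in absolute value. The constant $p$ contributes only when $B=\emptyset$. Therefore
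$$|\bar Y(u^\star)-p|\le C_d\sqrt V,\qquad\Psi(\hat u)\le\Psi(u^\star)\le C_d\sqrt V.$$

Let $\psi(x)=\bar Y(u^\star+x(\hat u-u^\star))$. This is a polynomial of degree at most $d\le2m$. Each $\hat u^j-u^{\star j}$ is orthogonal to $\mathbf 1$ and has norm at most $2r$. For $1\le l\le m$,
$$|\psi^{(l)}(0)|,\ |\psi^{(l)}(1)|\ \le\ l!\binom dl(2r)^l\,C_d\sqrt V.$$

The polynomial $\psi'$ has degree at most $2m-1$. By Hermite interpolation it is a fixed linear function of these $2m$ derivatives. Integrating gives $|\psi(1)-\psi(0)|\le C_dr^m\sqrt V$. Since $r^2\le C_dq$, the theorem follows. □

## D A DESIGN EFFECT OF ONE

By (1), design effect one forces $Z_A=0$ for all $A\ne[d]$. Thus $Y-p$ is canonical. We prove a statement for real-valued arrays by induction on $d\ge1$.

**Claim.** *Given $K,z,\varepsilon>0$, for all sufficiently large $M$ there is an estimator with the following property. If $Y-\theta$ is a canonical exchangeable array with variance $s^2$ and fourth moment at most $K^4$, then for either sign*
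$$\mathbb P\big(\pm\sqrt N(\hat\theta-\theta)>z\big)\le\Phi(-z/s)+\varepsilon.$$

The function $\Phi(-z/s)$ is read as zero at $s=0$. It is increasing in $s$, and uniformly continuous for bounded $s$ and for $z$ bounded away from zero.

For $d=1$, use the sample mean. Chebyshev's inequality covers $s^2\le\varepsilon z^2$, and the Berry–Esseen theorem covers larger $s$.

For $d\ge2$, write $G=G_1$ and fix a small $\varepsilon'>0$. Apply Lemma 3 to $T_g=Y_{g,i'}-\theta$ with tolerance $\varepsilon'$, choosing $t$ and $\Lambda$ so that $e^{-t}\le\varepsilon'$ and $4t/\Lambda\le\varepsilon'$. Let $\mathcal U$ be the set of weights with sum $G$ and
$$\|u-\mathbf 1\|^2\le r_0^2:=4t+\Lambda K^2+\varepsilon'.$$
Outside probability $2\varepsilon'$, part (ii) of the lemma holds, and the function $\mathcal L(u)=\mathbb E[T[u]^2\mid a]$ has minimum at most $s^2+2\varepsilon'$ on $\mathcal U$. Condition on such an $a$.

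*Learning the weights.* Reserve the first $2n$ levels of each of the factors $2,\dots,d$. The vectors $y_l=(Y_{g,l,\dots,l})_g$, for $l\le2n$, are conditionally independent and identically distributed. Their entries have conditional mean $\theta$, because the array is canonical and $d\ge2$.

Put $\Delta_l=y_{2l}-y_{2l-1}$, and let $\hat u$ minimise
$$\hat{\mathcal L}(u)=\frac1{2nG}\sum_{l\le n}\langle u,\Delta_l\rangle^2$$
over $\mathcal U$. The conditional mean of $\hat{\mathcal L}$ is $\mathcal L$.

We can write $G^{-1/2}\langle u,\Delta_l\rangle=\langle(1,u-\mathbf 1),w_l\rangle$, where $w_l=G^{-1/2}(\langle\mathbf 1,\Delta_l\rangle,\Delta_l)$. Part (ii) gives $\mathbb E[\|w_l\|^4\mid a]\le CK'$. So the empirical second-moment matrix of the $w_l$ has mean squared Frobenius error at most $CK'/n$. Consequently,
$$\mathbb E\Big[\sup_{\mathcal U}|\hat{\mathcal L}-\mathcal L|\ \Big|\ a\Big]\le C(1+r_0^2)\sqrt{K'/n}.$$
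A value of $n$ depending only on $K$ and $\varepsilon'$ therefore ensures $\mathcal L(\hat u)\le s^2+3\varepsilon'$, outside probability $\varepsilon'$.

*Removing the factor.* On the unreserved levels, form
$$Y'_{i'}=G^{-1/2}\sum_g\hat u_gY_{g,i'}.$$
These cells share only the sources $a$ with the pilot vectors. Given $a$ and the pilot, $Y'-\sqrt G\,\theta$ is a canonical exchangeable array with $d-1$ factors. Its variance is $\mathcal L(\hat u)$, and its fourth moment is bounded in terms of $K$ and $\varepsilon'$.

Apply the induction hypothesis to $Y'$, with threshold $(1-\varepsilon')z$ and tolerance $\varepsilon'$, and divide the resulting estimate by $\sqrt G$. The fraction of cells lost to the pilot tends to zero. For large $M$, the error probability is thus at most
$$\Phi\big(-(1-\varepsilon')z/\sqrt{s^2+3\varepsilon'}\big)+4\varepsilon'.$$
Taking $\varepsilon'$ small proves the claim.

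For binary outcomes, $s^2=p(1-p)\le1/4$. This gives the first statement of Theorem 4 and the upper bound on the limiting radius. The class contains all independent Bernoulli arrays. The local asymptotic minimax theorem at $p=1/2$ (van der Vaart, 1998, Theorem 8.11) shows that every sequence of estimators satisfies
$$\liminf\ \sup_p\ \mathbb P\big(\sqrt N|\hat p-p|>z\big)\ge2\Phi(-2z).$$
This gives the matching lower bound. □
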